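# Distillation without Resets: Public Data as the Regularizer in Collaborative Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Hong and Hwang proved that DCL-KR, a kernel version of the distillation algorithm FedMD, is nearly minimax optimal. In DCL-KR, unlike FedMD, every party discards its model before each distillation phase. We determine what is learned without this reset, for Sobolev kernels of order $d/2+\nu$ in dimension $d$. Every local model converges to an exact interpolant of its noisy data, while the consensus converges to a ridge estimator whose penalty is set by the number of public inputs. If $d>4\min(\nu,1)$, we obtain matching upper and lower risk bounds. With many parties and a public set of the right size, the consensus attains the minimax rate with no early stopping, explicit penalty or logarithmic loss. For rough kernels the interpolating local models do too. Further public data increases the risk. The dimension threshold is sharp: at and below it, in the range we treat, no size of the public set gives the minimax rate.

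## 1 Introduction

In distillation-based collaborative learning, parties exchange only their predictions on unlabeled public inputs. The standard algorithm, FedMD [2], alternates between training on private data and training on the averaged public predictions. Park, Hong and Hwang [1] introduced a kernel version, DCL-KR. They showed that, with early stopping, it is minimax optimal up to a factor $\log n$ whenever the public set is large enough.

One line of DCL-KR departs from FedMD. Distillation must start in the span of the public kernel sections, and it runs for infinitely many steps. This erases everything a party has learned that the public inputs cannot express, so all parties end each round with the same model. A FedMD party simply keeps training the model it has. We therefore ask: *what does the algorithm learn if the parties keep their models?*

Without the reset, a party can memorize its labels with a function that vanishes on the public inputs. Distillation never removes this function. Once the labels are memorized, the gradients vanish and the consensus stops moving. A denser public set makes memorization slower, so the size of the public set takes over the role of the stopping time.

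Our contributions are the following.

1. In Section 3 we identify the limit of the algorithm. It depends on neither the learning rate nor the numbers of local and distillation steps.
2. In the same section we determine its risk as a function of the public sample size. Suitably sized public sets give minimax optimal interpolation in fixed dimension. The size that suffices for DCL-KR can be polynomially suboptimal at every round.
3. In Section 4 we show that $d=4\min(\nu,1)$ is a critical dimension, and we find the slower optimal rates at and below it.

## 2 Related Work

**Collaborative Learning with Kernel Regression.** The closest work is [1], which builds on analyses of ensemble distillation [3] and FedAvg [4]. Its guarantee relies on early stopping. Predd et al. [5] and Afonin and Karimireddy [6] interpret collaborative training through alternating projections, and our convergence argument is of this type. Dubey and Huo [7] study distillation under bandwidth constraints. We know of no earlier risk analysis of unregularized FedMD at convergence.

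**Interpolation in Fixed Dimension.** Minimum norm Sobolev interpolation is inconsistent in the settings of [8, 9, 10]. Haas et al. [11] obtain optimal rates up to a logarithm by adding a designed, $n$-dependent spike to the kernel. The principle that a spiky component acts as a ridge penalty is explained in [12]. Here the kernel is fixed and the spikes are produced by the protocol. Belkin et al. [13] obtain optimal interpolation from singular Nadaraya–Watson weights. Their square integrability condition is analogous to our dimension condition.

**Multi-task and Sparse Kernel Methods.** Our limit splits into shared and individual parts, as in [14]. Its Gram matrix is that of the PITC approximation [15], with no noise term and with the block-diagonal correction multiplied by the number of parties. Bauer et al. [16] describe how such a correction acts as a noise variance that vanishes at the inducing points. That degeneracy causes the transition in Section 4.

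| Method | Tuned quantity | Interpolates | Rate guarantee |
|---|---|---|---|
| DCL-KR [1] | stopping time | no | minimax up to a logarithm |
| Minimum norm interpolation [8–10] | none | yes | inconsistent |
| Spiky-smooth interpolation [11] | the kernel | yes | minimax up to a logarithm |
| FedMD (Corollary 3.6) | public sample size | yes | minimax |

## 3 A Nonparametric View of FedMD without Resets

### 3.1 Preliminaries

Let $k$ be a kernel on $\mathcal X=[0,1]^d$ with reproducing kernel Hilbert space $\mathbb H$ and norm $\|\cdot\|$. Put $\kappa^2=\sup_xk(x,x)$. Each of $m$ parties holds $N$ inputs $X_i$ with labels $y_i\in\mathbb R^N$. Write $n=mN$ and $X=\bigcup_iX_i$. The public set $Z$ has $n_0$ points.

Let $P$ be the orthogonal projection onto $W=\operatorname{span}\{k(\cdot,z):z\in Z\}$. The complement $W^\perp$ consists of the functions vanishing on $Z$. We denote its reproducing kernel by $k^\perp$ and put $Q_i=k^\perp(X_i,X_i)$.

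### 3.2 The Algorithm

Fix $\eta\in(0,1/\kappa^2)$, an integer $E\ge1$, and $E'\in\{1,2,\dots,\infty\}$. A gradient step on a dataset replaces $f$ by $f-\eta\cdot\operatorname{mean}\,[(f(x)-y)k(\cdot,x)]$.

> **Algorithm 1.** Set $f_{i,0}=0$. For $t=0,1,\dots$:
> 1. Party $i$ takes $E$ gradient steps on $(X_i,y_i)$ from $f_{i,t}$, obtaining $f'_{i,t}$.
> 2. The server broadcasts $y_{p,t}=\frac1m\sum_if'_{i,t}(Z)$.
> 3. Party $i$ takes $E'$ gradient steps on $(Z,y_{p,t})$ **from $f'_{i,t}$**, obtaining $f_{i,t+1}$.

DCL-KR instead takes $E'=\infty$ and starts step 3 in $W$.

Put $\bar f_t=\frac1m\sum_if_{i,t}$. The *consensus model* $u_t=P\bar f_t$ is the minimum norm interpolant of the latest broadcast, so every party can compute it.

### 3.3 Theoretical Results

**Assumption 3.1.** $\mathbb H=H^\alpha(\mathcal X)$ with equivalent norms, where $\alpha=d/2+\nu$ and $\nu>0$. We set
$$s=\frac d{2\alpha},\qquad \beta=2\min(\nu,1),\qquad \tau=\frac d\beta,$$
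and assume $\tau\ge1$.

**Assumption 3.2.** All inputs are independent. Those of party $i$ have a law $\rho_i$ with density at most $B$. The mixture $\rho=\frac1m\sum_i\rho_i$ and the common law of the public inputs have densities in $[1/B,B]$.

Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, and define the covariance operator $T$ by $\langle f,Tf\rangle=\|f\|_\rho^2$.

**Assumption 3.3.** The labels are $f^*(x)+\xi$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The target is $f^*=T^{r-1/2}g$ with $\|g\|\le R$ and $r\in[\frac12,1]$.

- Assumption 3.1 covers Matérn kernels, including the Laplace kernel ($\nu=\frac12$). The condition $\tau\ge1$ is automatic for $d\ge2$.
- Assumption 3.2 lets different parties have disjoint supports.
- Assumption 3.3 is the source condition of [1], with minimax rate $n^{-r/(2r+s)}$ [17]. Gaussianity is used only in the lower bounds.

Call a tuple $F=(f_1,\dots,f_m)$ *feasible* if $f_i(X_i)=y_i$ for all $i$ and all the $f_i$ agree on $Z$. Put $\|F\|_m^2=\frac1m\sum_i\|f_i\|^2$.

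**Proposition 3.4.** *Almost surely, the iterates $F_t=(f_{i,t})_i$ converge to the feasible tuple $F_\infty$ of least norm, and $\|F_t\|_m\le2\|F_\infty\|_m$. The consensus $u_\infty$ minimizes*
$$\Phi(u)=\|u\|^2+\frac1m\sum_{i=1}^m(y_i-u(X_i))^\top Q_i^{-1}(y_i-u(X_i))\quad\text{over }u\in W,\tag{1}$$
*and $\min\Phi=\|F_\infty\|_m^2$.*

With suprema over the targets of Assumption 3.3, define
$$\mathcal R_{\rm con}(t)=\sup_{f^*}\mathbb E\|u_t-f^*\|_\rho,\qquad \mathcal R_{\rm loc}(t)=\sup_{f^*}\frac1m\sum_i\mathbb E\|f_{i,t}-f^*\|_\rho .$$
We omit $t$ when $t=\infty$. These risks are governed by an effective dimension and an effective sample size:
$$D=N^sn_0^{1-s},\qquad n_{\rm eff}=\begin{cases}n,&\tau>2,\\ n/\log n,&\tau=2,\\ n^{2-2/\tau},&1<\tau<2.\end{cases}$$
Throughout, $n$ is sufficiently large. Implied constants depend only on $k,d,B,r,R,\sigma$ and on parameters declared fixed.

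**Theorem 3.5.** *Let $\tau>1$.*

*(a) If $N\lesssim n_0$, then $\mathcal R_{\rm con}(t),\mathcal R_{\rm loc}(t)\gtrsim D^{-r/s}$ for every $t\le\infty$.*

*(b) Fix $\epsilon>0$ and suppose $n_0\ge n^\epsilon N$ and $D\le n^{1-\epsilon}$. Then*
$$D^{-r/s}+\sqrt{\frac Dn}\ \lesssim\ \mathcal R_{\rm con}\ \lesssim\ D^{-r/s}+\sqrt{\frac D{n_{\rm eff}}},$$
$$D^{-r/s}+\sqrt{\frac Dn}+\sqrt{\frac N{n_0}}\ \lesssim\ \mathcal R_{\rm loc}\ \lesssim\ D^{-r/s}+\sqrt{\frac D{n_{\rm eff}}}+\sqrt{\frac{N(\log n)^{1/s}}{n_0}} .$$

For $\tau>2$ the consensus risk is thus known up to constants. It first falls and then rises as public inputs are added.

**Corollary 3.6.** *Let $\tau>2$, fix $\gamma\ge0$, and suppose $N\le n^\gamma$ and $n_0\asymp(n^{1/(2r+s)}/N)^{s/(1-s)}$.*

- *If $\gamma<\frac s{2r+s}$, then $\mathcal R_{\rm con}\asymp n^{-r/(2r+s)}$.*
- *If $\gamma<\frac{s-2r(1-s)}{2r+s}$, then also $\mathcal R_{\rm loc}\asymp n^{-r/(2r+s)}$, although every local model fits its noisy labels exactly.*

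The second range is nonempty exactly when $d>4r\nu$.

**Corollary 3.7.** *Fix $N$, let $s>\frac12$, and take the size $n_0\asymp n^{1/(2r+s)}(\log n)^3$ that suffices in [1]. At every round, both risks are $\gtrsim n_0^{-r(1-s)/s}$, which is polynomially larger than the minimax rate.*

So the main theorem of [1] fails if the reset is removed. For example, the Toy-3D kernel of [1] has $d=3$, $\nu=\frac12$ and $\tau=3$. For $r=1$ the minimax rate is $n^{-4/11}$. With the public sample size above, Algorithm 1 never improves on $n^{-4/33}/\log n$. With $n_0\asymp n^{12/11}$ it converges to interpolating models that attain $n^{-4/11}$.

#### 3.3.1 Proof Sketch of Theorem 3.5 and Comments

Let $h=n_0^{-1/d}$ be the typical spacing of $Z$. At a typical point $k^\perp(x,x)$ has order $h^{2\nu}$. Hence (1) resembles Nyström ridge regression [18] with penalty $h^{2\nu}/N=D^{-1/s}$.

The weights $Q_i^{-1}$ are, however, dependent and unbounded, so the usual operator concentration does not apply. We bound them above by explicit interpolants and obtain a tail of index $\tau$ with no logarithmic loss (Appendix A.3.1). We bound the weighted covariance below by a counting argument (Appendix A.3.2). No upper bound on that covariance is needed except on $W^\perp$, where one holds deterministically.

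## 4 The Critical Dimension

A private input at distance $\delta\ll h$ from a public input receives a relative weight of order $(h/\delta)^\beta$. These weights have finite variance only when $\tau>2$. The quantity $n_{\rm eff}$ is the typical order of Kish's effective sample size $(\sum\omega)^2/\sum\omega^2$ [19] for such weights. The next theorem shows that no choice of $n_0$ avoids this loss.

**Theorem 4.1.** *Fix $N$ and let $\nu\ne1$.*

*(a) If $\tau>1$, then*
$$\inf_{n_0\ge1}\mathcal R_{\rm con}\asymp n_{\rm eff}^{-r/(2r+s)}.$$
*The lower bound also holds for $\mathcal R_{\rm loc}$, and so does the upper bound if $d>4r\nu$.*

*(b) If $\tau=1$, both risks are $\gtrsim(\log n)^{-r/s}$ for every $n_0$.*

| | Laplace kernel | $\nu>1$ | Best consensus risk |
|---|---|---|---|
| $\tau>2$ | $d\ge3$ | $d\ge5$ | $n^{-r/(2r+s)}$ |
| $\tau=2$ | $d=2$ | $d=4$ | $(n/\log n)^{-r/(2r+s)}$ |
| $1<\tau<2$ | none | $d=3$ | $n^{-(2-2/\tau)r/(2r+s)}$ |
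| $\tau=1$ | $d=1$ | $d=2$ | no polynomial rate |

The proof, in Appendix B, finds parties with an input very close to $Z$. It shows that their noise spreads over a whole neighborhood of that input.

## 5 Conclusions

The reset in DCL-KR changes the statistical behavior of FedMD. Without it, the algorithm regularizes itself, with effective dimension $N^sn_0^{1-s}$. With many parties, this regularization can reach the minimax rate above the critical dimension. At and below that dimension, near-collisions between private and public inputs prevent it from doing so. Appendix C lists the limitations.

## References

1. S. Park, K. Hong, G. Hwang. A kernel perspective on distillation-based collaborative learning. NeurIPS, 2024.
2. D. Li, J. Wang. FedMD: Heterogenous federated learning via model distillation. arXiv:1910.03581.
3. S. Park, K. Hong, G. Hwang. Towards understanding ensemble distillation in federated learning. ICML, 2023.
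4. L. Su, J. Xu, P. Yang. A non-parametric view of FedAvg and FedProx: Beyond stationary points. JMLR, 2023.
5. J. Predd, S. Kulkarni, H. V. Poor. A collaborative training algorithm for distributed learning. IEEE Trans. Inf. Theory, 2009.
6. A. Afonin, S. P. Karimireddy. Towards model agnostic federated learning using knowledge distillation. ICLR, 2022.
7. P. Dubey, X. Huo. Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets. arXiv:2605.29642.
8. A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
9. S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.
10. K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
11. M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
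12. P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.
13. M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? AISTATS, 2019.
14. T. Evgeniou, M. Pontil. Regularized multi-task learning. KDD, 2004.
15. J. Quiñonero-Candela, C. Rasmussen. A unifying view of sparse approximate Gaussian process regression. JMLR, 2005.
16. M. Bauer, M. van der Wilk, C. Rasmussen. Understanding probabilistic sparse Gaussian process approximations. NeurIPS, 2016.
17. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.
18. A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.
19. L. Kish. *Survey Sampling*. Wiley, 1965.
20. H. Triebel. *Interpolation Theory, Function Spaces, Differential Operators*. North-Holland, 1978.
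21. F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. Math. Comp., 2005.
22. T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.

## A Details on Section 3

### A.1 Basic Notions

Almost surely all inputs are distinct. Since $\mathbb H$ contains all smooth functions, each $Q_i$ is then invertible. For $c\in\mathbb R^N$, the function $\mathcal I_ic=k^\perp(\cdot,X_i)Q_i^{-1}c$ is the least norm element of $W^\perp$ equal to $c$ on $X_i$. Its squared norm is $c^\top Q_i^{-1}c$.

Let $|\cdot|$ be the Euclidean norm and $S_ig=g(X_i)$. Put
$$h=n_0^{-1/d},\quad \lambda=\frac{h^{2\nu}}N=D^{-1/s},\quad T_\lambda=T+\lambda,\quad \Gamma_i=h^{2\nu}Q_i^{-1},\quad A=\frac1n\sum_iS_i^\top\Gamma_iS_i .$$
Minimality of $\mathcal I_i$ gives
$$\langle v,Av\rangle=\frac\lambda m\sum_i\|\mathcal I_iS_iv\|^2\le\lambda\|v\|^2\qquad(v\in W^\perp).\tag{2}$$

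Let $(\lambda_j,\phi_j)$ be the eigenpairs of $T$, with $\|\phi_j\|_\rho=1$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in the open unit ball, with $\psi(0)=1$.

The standard Sobolev facts we use are in Appendix A.5, and $J$ is the integer from Lemma A.4. The *cells* of a cube are its $J^d$ congruent subcubes. A cube is *filled* if each of its cells meets $Z$. Fix $L\ge1$ with
$$J^d\exp\big(-(L/J)^d/(2B)\big)\le1/8.\tag{3}$$

### A.2 Proof of Proposition 3.4

Both phases of a round fix every feasible tuple. On the error $F_t-F_\infty$, step 1 acts as
$$M_1=\bigoplus_i\Big(I-\frac\eta NS_i^\top S_i\Big)^E.$$
Steps 2 and 3 act as the map $M_2$ that preserves the mean of a tuple and applies $(I-\eta T_Z)^{E'}$ to each deviation from the mean. Here $T_Z$ is the empirical covariance operator of $Z$, and the power equals $I-P$ when $E'=\infty$.

Both maps are self-adjoint on $\mathbb H^m$, satisfy $0\preceq M_j\preceq I$, and differ from $I$ by a finite rank operator. Their common fixed space $\mathcal K$ is the direction space of the feasible set. Thus $\mathcal K^\perp$ is finite dimensional, is invariant under both maps, and contains the initial error $-F_\infty$.

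If $\|M_2M_1e\|_m=\|e\|_m$, then $M_1e=e$ and $M_2e=e$. Hence $M_2M_1$ has norm less than one on $\mathcal K^\perp$. This gives convergence and the norm bound.

A feasible tuple has the form $f_i=u+v_i$ with $u\in W$ and $v_i\in W^\perp$. Its squared norm is $\|u\|^2+\frac1m\sum_i\|v_i\|^2$. For given $u$, the best choice is $v_i=\mathcal I_i(y_i-u(X_i))$, which yields (1). ∎

### A.3 Proof of Theorem 3.5

#### A.3.1 Tail Bound for the Weights

**Lemma A.1.** *Suppose $N\lesssim n_0$. There are positive variables $\omega_x$, $x\in X_i$, depending only on $X_i$ and $Z$, such that for all $w>0$:*

*(a) $\Gamma_i\preceq\operatorname{diag}(\omega_x)_{x\in X_i}$.*

*(b) $\mathbb P(\omega_x>w\mid x)\lesssim w^{-\tau}$.*

*(c) For each public input $z_j$ and each ball $\mathcal B$ of radius $\ell\ge h$, we have $\mathbb P(x\in\mathcal B,\ \omega_x>w\mid z_j)\lesssim\ell^dw^{-\tau}$.*

*Proof.* **Part 1: interpolants.** The *neighbors* of $x\in X_i$ are the other points of $Z\cup X_i$ within distance $4h$. Write them as $x+hp_1,\dots,x+hp_K$, with $\delta_j=|p_j|$ increasing. We construct $\varphi_x$, supported in the unit ball, with
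$$\varphi_x(0)=1,\qquad\varphi_x(p_j)=0,\qquad\|\varphi_x\|_{H^\alpha(\mathbb R^d)}\le C^{K+1}\Psi_x .$$

If $K=0$, take $\varphi_x=\psi$ and $\Psi_x=1$. If $K\ge1$ and $\nu<1$, take $\varphi_x=\psi(4\,\cdot/\delta_1)$ and $\Psi_x=\delta_1^{-\nu}$.

If $K\ge1$ and $\nu\ge1$, then $d\ge2$, and we treat the neighbors in pairs. Let $\theta_j$ be the angle between $p_{2j-1}$ and $p_{2j}$. Consider two polynomials that equal one at the origin and vanish at both points.

- The product of the two factors $1-\langle\cdot,p\rangle/|p|^2$ has coefficients $O(1/(\delta_{2j-1}\delta_{2j}))$.
- The line through the two points is at distance at least $\frac12\delta_{2j-1}\sin\theta_j$ from the origin. So an affine function vanishing on it can be chosen with coefficients $O(1/(\delta_{2j-1}\sin\theta_j))$.

The better of the two has coefficients $O(\delta_{2j-1}^{-1}\delta_{2j}^{-3/4}\sin^{-1/4}\theta_j)$. Let $\varphi_x$ be $\psi$ times the product of these polynomials, with one more linear factor for $p_K$ if $K$ is odd. Since $\delta_{2j}^{-3/4}\delta_{2j+1}^{-1}\le(\delta_{2j}\delta_{2j+1})^{-7/8}$, we may take
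$$\Psi_x=\delta_1^{-1}\prod_{j=2}^K\delta_j^{-7/8}\prod_{j\le K/2}\sin^{-1/4}\theta_j .$$

In all cases set $\omega_x=C_0^{K+1}\Psi_x^2$, with $C_0$ a large constant.

**Part 2: the matrix bound.** The function $v=\sum_{x\in X_i}c_x\varphi_x((\cdot-x)/h)$ vanishes on $Z$ and equals $c$ on $X_i$. Rescale by $h$ and use the local norm of Lemma A.3(c). If the summand of $x$ contributes at a point, then every other summand contributing there belongs to one of the $K_x$ neighbors of $x$. The Cauchy–Schwarz inequality gives
$$c^\top Q_i^{-1}c\le\|v\|^2\lesssim h^{-2\nu}\sum_x(K_x+1)\,c_x^2\,\|\varphi_x\|_{H^\alpha(\mathbb R^d)}^2 .$$
This proves (a) for large $C_0$.

**Part 3: the tail.** For $K\ge1$ we have $\omega_x^\tau\le C^K\delta_1^{-d}Y$. Here $Y=1$ if $\nu<1$, and otherwise
$$Y=\prod_{j\ge2}\delta_j^{-7d/8}\prod_j\sin^{-d/4}\theta_j.$$
We bound the volume of $\{(p_j)\in B(0,4)^K:\omega_x>w\}$ in polar coordinates. Ordering the radii costs a factor $K!$. The integral over $\delta_1$ is at most $C^KYw^{-\tau}$. The integral of $Y$ over the other ordered radii and all directions is at most $C^K/(K-1)!$, because $7d/8<d$ and, for $d\ge2$, $d/4<d-1$. So the volume is at most $C^Kw^{-\tau}$.

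Given $x$, the rescaled relative positions of any $K$ specified points have density at most $(Bh^d)^K$. A union bound over the possible neighbor sets gives
$$\mathbb P(\omega_x>w\mid x)\le(C_0/w)^\tau+\sum_{K\ge1}\frac{(n_0+N)^K}{K!}(CBh^d)^Kw^{-\tau}\lesssim w^{-\tau}.$$

For (c), neighbor sets omitting $z_j$ contribute $O(\ell^dw^{-\tau})$ by the same computation. For a set containing $z_j$, the density bound still holds given $z_j$, now using the randomness of $x$. There are at most $(n_0+N)^{K-1}/(K-1)!$ such sets of size $K$. They contribute $O(h^dw^{-\tau})$ in total. ∎

#### A.3.2 Operator Bounds

Put $\zeta=(\log n/n_0)^{1/s}$. Under the hypotheses of Theorem 3.5(b), each of $D/N$, $n_0/D$ and $n/D$ is at least a fixed positive power of $n$, and $n_0\le n^{1/(1-s)}$. In particular $\zeta\le\lambda$.

**Lemma A.2.** *Under these hypotheses there is an event $\mathcal G$, determined by the inputs, with $\mathbb P(\mathcal G^c)\le n^{-1-1/s}$, on which:*

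*(a) $\|v\|_\rho^2\lesssim\zeta\|v\|^2$ for all $v\in W^\perp$;*

*(b) $\|S_iT_\lambda^{-1/2}\|^2\lesssim D$ for all $i$;*

*(c) $T_\lambda\preceq C(A+\lambda)$.*

*Proof.* Partition $\mathcal X$ into *large* cubes of side $\ell=1/\lceil D^{1/d}\rceil$, so that $\ell^{2\alpha}\asymp\lambda$. Partition each of their cells into $M\asymp n_0/D$ congruent *small* cubes, with side in $[Lh,2Lh]$. Call a private input *counted* if its small cube is filled. Let $\mathcal G$ be the intersection of three events.

1. Every cube of a grid with side of order $(C\log n/n_0)^{1/d}$ is filled.
2. No party has more than $K_0$ inputs in one large cube.
3. Every cell of every large cube contains at least $cn/D$ counted inputs.

For large $C$, a union bound makes the failure probability of the first event smaller than any prescribed power of $1/n$. The second fails with probability at most $2^dmD(BN/D)^{K_0}$, which is equally small for a large constant $K_0$.

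For the third, (3) and a union bound show that at least half of the $M$ small cubes of a cell are unfilled with probability at most $2^M64^{-M/2}=4^{-M}$. Otherwise, given $Z$, the number of counted inputs in the cell is a sum of independent indicators with mean $\gtrsim n/D$. Chernoff's inequality and a union bound over the cells complete the probability estimate.

Claim (a) follows by summing (6) over the grid of event 1.

Squaring (6) and averaging over the points $x_j$ gives $\|g\|^2_{L^\infty(I)}\lesssim\ell^{-d}\|g\|_{L^2(I)}^2+\ell^{2\nu}|g|_I^2$ for each large cube $I$. With event 2 this yields $|g(X_i)|^2\lesssim D(\|g\|_\rho^2+\lambda\|g\|^2)$, which is (b).

For (c), apply (6) to $v=\mathcal I_iS_ig$ on the filled small cubes. By event 2,
$$\sum_{x\in X_i\text{ counted}}g(x)^2\lesssim h^{2\nu}\|v\|^2=g(X_i)^\top\Gamma_i\,g(X_i).$$
Next apply (6) to $g$ on each large cube, choosing in every cell the counted input where $|g|$ is least. By event 3,
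$$\|g\|_\rho^2\lesssim\frac1n\sum_{x\text{ counted}}g(x)^2+\lambda\|g\|^2\lesssim\langle g,(A+\lambda)g\rangle .\qquad∎$$

#### A.3.3 Upper Bounds

Let $G$ be the inverse of $P(A+\lambda)P$ on $W$, extended by zero on $W^\perp$. By (1), $u_\infty=\frac1nG\sum_iS_i^\top\Gamma_iy_i$. With $f^\perp=(I-P)f^*$ and noise vectors $\xi_i$, this gives
$$u_\infty-f^*=-\lambda Gf^*+GAf^\perp-f^\perp+\frac1nG\sum_iS_i^\top\Gamma_i\xi_i .\tag{4}$$
The operator $(A+\lambda)^{1/2}G(A+\lambda)^{1/2}$ is an orthogonal projection. So on $\mathcal G$, Lemma A.2(c) gives
$$\|T_\lambda^{1/2}GT_\lambda^{1/2}\|\lesssim1,\qquad\|T_\lambda^{1/2}GA^{1/2}\|\lesssim1 .$$

**First three terms.** On $\mathcal G$, the first term of (4) has $\rho$-norm $\lesssim\lambda\|T_\lambda^{-1/2}f^*\|\le R\lambda^r$. By (2) and Lemma A.2(a), the next two have $\rho$-norm $\lesssim\lambda^{1/2}\|f^\perp\|$.

As in [18, 1], we use Cordes' inequality: $\|U^aV^a\|\le\|UV\|^a$ for positive operators and $a\in[0,1]$. It gives
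$$\|f^\perp\|\le R\|(I-P)T^{1/2}\|^{2r-1}\lesssim\lambda^{r-1/2}.$$
The three terms therefore total $O(\lambda^r)=O(D^{-r/s})$.

**Last term.** By Lemmas A.2(b) and A.1(a), on $\mathcal G$ its squared $\rho$-norm has expectation over the noise at most a constant times
$$\frac1{n^2}\sum_i\|T_\lambda^{-1/2}S_i^\top\Gamma_i\|_{HS}^2\lesssim\frac D{n^2}\sum_i\operatorname{tr}\Gamma_i^2\le\frac D{n^2}\sum_{x\in X}\omega_x^2 .$$
Split the weights at $w=n^{1/\tau}$. Lemma A.1(b) gives
$$\mathbb E\Big(\sum_x\omega_x^2\Big)^{1/2}\le\Big(\sum_x\mathbb E[\omega_x^2;\omega_x\le w]\Big)^{1/2}+\sum_x\mathbb E[\omega_x;\omega_x>w]\lesssim\frac n{\sqrt{n_{\rm eff}}}.$$
No independence between the weights is needed. The last term thus contributes $O(\sqrt{D/n_{\rm eff}})$.

**The bad event and the local models.** The tuple $(f^*+\mathcal I_i\xi_i)_i$ is feasible and $\mathbb E\omega_x\lesssim1$. Hence
$$\mathbb E\|F_\infty\|_m^2\lesssim1+Nh^{-2\nu}\lesssim1/\lambda\le n^{1/s}.$$
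By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(n^{-1/2})$ to either risk.

On $\mathcal G$, Lemma A.2(a) gives $\frac1m\sum_i\|f_{i,\infty}-u_\infty\|_\rho\lesssim\zeta^{1/2}\|F_\infty\|_m$. The right side has expectation $\lesssim(\zeta/\lambda)^{1/2}=(N(\log n)^{1/s}/n_0)^{1/2}$. Both upper bounds follow.

#### A.3.4 Lower Bounds

Let $\hat f$ denote either $u_t$ or $\bar f_t$. It is linear in the labels, say $\hat f=\mathcal Sy$ with $\mathcal S:\mathbb R^n\to L^2(\rho)$. By convexity, a lower bound for $\bar f_t$ is also one for $\mathcal R_{\rm loc}(t)$.

When $f^*=0$, each estimator is a centered Gaussian vector given the inputs. Its expected norm is then comparable to its root mean square norm, which for $\hat f$ is $\sigma\|\mathcal S\|_{HS}$.

We also use the following inequality. If events $E_j$ have probability at least $c$ and $a_j>0$, then
$$\mathbb E\Big(\sum a_j\mathbf 1_{E_j}\Big)^{1/2}\ge\frac{\mathbb E\sum a_j\mathbf 1_{E_j}}{(\sum a_j)^{1/2}}\ge c\Big(\sum a_j\Big)^{1/2}.\tag{5}$$

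**The term $D^{-r/s}$, for every $t$.** Take $f^*=R\lambda_j^r\phi_j$. By Jensen's inequality we may remove the noise. Proposition 3.4 and Lemma A.1 give
$$\mathbb E\|\hat f\|^2\le4\,\mathbb E\Phi(0)\le\frac{4h^{-2\nu}}m\sum_x\mathbb E[\omega_xf^*(x)^2]\lesssim\|f^*\|_\rho^2/\lambda .$$
Also $|\langle\hat f,\phi_j\rangle_\rho|\le\lambda_j^{1/2}\|\hat f\|$. For $j=\lceil CD\rceil$ with $C$ large, it follows that $\mathbb E\langle\hat f,\phi_j\rangle_\rho\le\frac12\|f^*\|_\rho$. The risk is then at least $\frac12\|f^*\|_\rho\gtrsim D^{-r/s}$. This proves part (a).

From now on $t=\infty$.

**The term $\sqrt{D/n}$.** On $\mathcal G$, for all $f\in\mathbb H$,
$$\|\mathcal Sf(X)-f\|_\rho\lesssim\lambda^{1/2}\|f\|.$$
For $u_\infty$ this is the bound on the first three terms of (4) with $r=\frac12$. For $\bar f_\infty$, also use Lemma A.2(a) and $\|F_\infty\|_m\le\|f\|$, which holds because $(f,\dots,f)$ is feasible.

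Thus $\langle\mathcal S\phi_j(X),\phi_j\rangle_\rho\ge\frac12$ for $j\le j_0=\lfloor cD\rfloor$. Summing over $j$,
$$j_0/2\le\|\mathcal S\|_{HS}\Big(\sum_{j\le j_0}|\phi_j(X)|^2\Big)^{1/2}.$$
The last sum has mean $nj_0$. By Markov's inequality, $\|\mathcal S\|_{HS}^2\ge j_0/(16n)$ with probability at least $\frac12$.

**The term $\sqrt{N/n_0}$.** Give one input $x\in X_i$ the label one, and all other inputs the label zero. Then $f_{i,\infty}(x)=1$ and $\|f_{i,\infty}\|^2\le m\Phi(0)\le h^{-2\nu}\omega_x$.

For large $C$ the event $\{\omega_x\le C\}$ has probability at least $\frac12$. On it, Lemma A.3(a) gives $\|f_{i,\infty}\|_\rho^2\gtrsim h^d=1/n_0$. Summing over $x\in X_i$ and using (5) proves $\mathcal R_{\rm loc}\gtrsim\sqrt{N/n_0}$. This last argument needs only $\tau\ge1$ and $N\lesssim n_0$. ∎

### A.4 Corollaries of Theorem 3.5

In Corollary 3.6 we have $D\asymp n^{s/(2r+s)}$ and $N/n_0=(N/D)^{1/(1-s)}$. The first condition on $\gamma$ gives the hypotheses of Theorem 3.5(b). The second makes $N/n_0$ polynomially smaller than $n^{-2r/(2r+s)}$.

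In Corollary 3.7, $s>\frac12$ means $d>2\nu$, so $\tau>1$. Theorem 3.5(a) applies with $D\asymp n_0^{1-s}$. ∎

### A.5 Useful Lemmas

**Lemma A.3** (standard; see [20]).

*(a) $\|g\|_\infty\lesssim\|g\|_\rho^{1-s}\|g\|^s$ for all $g\in\mathbb H$.*

*(b) $\lambda_j\asymp j^{-1/s}$.*

*(c) $H^\alpha(\mathbb R^d)$ has an equivalent squared norm $\int e_x(g)^2dx$, where $e_x$ is a seminorm depending only on $g$ in the unit ball about $x$. Moreover, $\|g((\cdot-x_0)/\ell)\|\lesssim\ell^{-\nu}\|g\|_{H^\alpha(\mathbb R^d)}$ for $\ell\le1$.*

The norm in (c) is the Sobolev–Slobodeckij norm with its double integral restricted to $|x-y|\le1$.

Let $|g|_I$ be the seminorm of order $\alpha$ on a cube $I\subset\mathcal X$. For cubes with disjoint interiors, $\sum_I|g|_I^2\lesssim\|g\|^2$. The next lemma is a sampling inequality of the type proved in [21].

**Lemma A.4.** *There is $J=J(d,\alpha)$ with the following property. If $I$ has side $\ell$ and one point $x_j$ is chosen in each of its $J^d$ cells, then*
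$$\|g\|_{L^\infty(I)}\lesssim\max_j|g(x_j)|+\ell^\nu|g|_I .\tag{6}$$
*If $\nu\ne1$ and $g$ vanishes at every $x_j$, then*
$$|g(x)-g(x')|\lesssim\ell^\nu(|x-x'|/\ell)^{\beta/2}|g|_I\qquad(x,x'\in I).\tag{7}$$

*Proof.* Scale to $\ell=1$. The Bramble–Hilbert lemma [22] gives a polynomial $p$ of degree less than $\alpha$ with $\|g-p\|_{H^\alpha(I)}\lesssim|g|_I$. Such polynomials satisfy $\|\nabla p\|_\infty\lesssim\|p\|_\infty$. Hence $\|p\|_\infty\le2\max_j|p(x_j)|$ for large $J$. Now apply to $g-p$ the embedding of $H^\alpha$ into $L^\infty$ and, for $\nu\neq1$, into $C^{0,\beta/2}$. ∎

## B Details on Section 4

Constants may now depend on $N$. For $\tau>1$ put $D_*=n_{\rm eff}^{s/(2r+s)}$. Choosing $D\asymp D_*$ in Theorem 3.5(b) proves the upper bounds of Theorem 4.1. The extra local term is negligible when $\frac1{2(1-s)}>\frac rs$, that is, when $d>4r\nu$.

For the lower bounds, put $b=1$ if $\tau>1$ and $b=\log n$ if $\tau=1$.

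### B.1 Small Public Sets

If $\tau>1$ and $D\le D_*$, Theorem 3.5(a) gives the claim.

Suppose $\tau=1$ and $n_0\le\log n$. Appendix A.3.4 gives $\mathcal R_{\rm loc}\gtrsim n_0^{-1/2}\ge n_0^{-r/s}$. Since $\dim W\le n_0$, we also have $\sum_{j\le2n_0}\operatorname{dist}_\rho(\phi_j,W)^2\ge n_0$. Each distance is at most one, so some $j\le2n_0$ has $\mathbb E\operatorname{dist}_\rho(\phi_j,W)\ge\frac12$. The target $R\lambda_j^r\phi_j$ then gives $\mathcal R_{\rm con}\gtrsim n_0^{-r/s}$.

We may therefore assume $D>D_*$ if $\tau>1$, and $n_0>\log n$ if $\tau=1$. In particular $n_0$ is large. For a small constant $c_0$, define
$$\ell=\max\{(h^{2\nu}/b)^{1/(2\alpha)},\ c_0n^{-1/d}\},\qquad D'=\ell^{-d}\asymp\min\{b^sn_0^{1-s},\ n\}.$$
Then $h\le\ell\le1$ and $(\ell/h)^{2\nu}\ge D'/b$.

### B.2 Parties with Large Weights

Let $x_i$ be the first input of party $i$. For $w\ge1$ put $\delta=c_1hw^{-1/\beta}$. Call party $i$ *$w$-heavy* if:

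- **(H1)** $\operatorname{dist}(x_i,Z)\le\delta$ and $k^\perp(x_i,x_i)\le h^{2\nu}/w$;
- **(H2)** $\omega_x\le C_1w$ for all $x\in X_i$;
- **(H3)** $\displaystyle\frac{h^{-2\nu}}m\sum_{x\in X\setminus X_i,\ |x-x_i|\le\ell}\omega_x\le C_2\ell^{-2\nu}$.

**Lemma B.1.** *For suitable $c_0,c_1,C_1,C_2$, any fixed $w_0\ge1$, and all $w\in[1,w_0n^{1/\tau}]$, there are at least $cnw^{-\tau}$ parties that are $w$-heavy, with probability at least $c$. The constant $c>0$ may depend on $w_0$.*

*Proof.* Partition $\mathcal X$ into cubes with side in $[Lh,2Lh]$, and let $I$ be the cube containing $x_i$. For each public input $z_j$, the event $\{z_j\in I,\ |z_j-x_i|\le\delta\}$ has probability $\gtrsim\delta^d$. Condition on $x_i$ and $z_j$ in this event. Each of the following then has probability at most $1/8$.

- *Another public input lies within $\delta$ of $x_i$.* The probability is $O(c_1^d)$.
- *The cube $I$ is not filled.* Apply (3) to the other $n_0-1\ge n_0/2$ public inputs.
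- *(H3) fails.* If $\ell=c_0n^{-1/d}$, the sum is empty except with probability $O(c_0^d)$. Otherwise $h^{-2\nu}b\ell^d=\ell^{-2\nu}$. The weights in the sum do not depend on $x_i$. By Lemma A.1(c), one of them exceeds $n^2$ with probability $O(1/n)$, and the sum of the weights truncated at $n^2$ has mean $O(n\ell^db)$. Markov's inequality gives the claim for large $C_2$.

If $I$ is filled, (7) gives $|v(x_i)|^2\lesssim h^{2\nu}(\delta/h)^\beta\|v\|^2$ for all $v\in W^\perp$. So (H1) holds when $c_1$ is small.

Excluding the first item makes the events for different $j$ disjoint. Thus (H1) and (H3) hold together with probability $\gtrsim n_0\delta^d\asymp w^{-\tau}$. By Lemma A.1(b), (H2) fails with probability $O((C_1w)^{-\tau})$. For large $C_1$, the number of heavy parties therefore has mean $\gtrsim nw^{-\tau}\gtrsim1$.

This number is at most $\#\{i:\operatorname{dist}(x_i,Z)\le\delta\}$. Given $Z$, the latter is a sum of independent indicators with means $O(w^{-\tau})$. Its second moment is thus $O((nw^{-\tau})^2)$. The Paley–Zygmund inequality finishes the proof. ∎

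### B.3 Influence of a Heavy Party

**Lemma B.2.** *There is a constant $w_0\ge1$ with the following property. Let party $i$ be $w$-heavy with $w\ge w_0$, and put $g=\psi((\cdot-x_i)/\ell)$. Give party $i$ the labels $c=g(X_i)$ and all other parties zero labels. Then both $\chi=u_\infty$ and $\chi=\bar f_\infty$ satisfy*
$$\|\chi\|_\rho^2\gtrsim\frac1{D'}\min\Big\{1,\frac{wD'}{nb}\Big\}^2 .$$

*Proof.* **Part 1: two feasible tuples.** Let $F^0$ have $i$th component $\mathcal I_ic$ and all other components zero. Put $\Phi_0=\Phi(0)=\|F^0\|_m^2$. Since $(\mathcal I_ic)(x_i)=1$, (H1) gives $m\Phi_0\ge wh^{-2\nu}$.

Let $F^1$ have $i$th component $g$, and $j$th component $g-\mathcal I_jS_jg$ for $j\ne i$. By Lemmas A.1(a) and A.3(c) and by (H3), both $\|g\|^2$ and $\|F^1\|_m^2$ are at most $\Lambda:=C_3\ell^{-2\nu}$, for a constant $C_3\ge1$.

Take $w_0=64C_3$. Since $\ell\ge h$, we get $m\Phi_0\ge64\Lambda$. Therefore
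$$\langle F^0,F^1\rangle_m\le\tfrac1m\|\mathcal I_ic\|\,\|g\|\le\Phi_0/2 .$$
For $\vartheta\in[0,1]$ the tuple $\vartheta F^1+(1-\vartheta)F^0$ is feasible, so
$$\min\Phi\le\vartheta^2\Lambda+(1-\vartheta)\Phi_0 .$$
Put $\varrho=\min\{1,\Phi_0/\Lambda\}$ and $q=\Phi_0-\min\Phi$. The choices $\vartheta=1$ and $\vartheta=\varrho/2$ give
$$\min\Phi\le\Lambda,\qquad q\ge\varrho\Phi_0/4.\tag{8}$$
For $m\ge64$ we have $m\varrho\ge64$, and hence $\Phi_0/m\le q/16$.

**Part 2: the size of $\chi$.** Write $\Phi=\Phi_0-2\mathcal L+\mathcal Q$, where
$$\mathcal L(f)=\tfrac1mc^\top Q_i^{-1}f(X_i),\qquad\mathcal Q(f)=\|f\|^2+\tfrac1m\sum_j\|\mathcal I_jS_jf\|^2 .$$
At the minimizer, $\mathcal L(u_\infty)=\mathcal Q(u_\infty)=q$. The difference
$$\bar v=\bar f_\infty-u_\infty=\tfrac1m\mathcal I_ic-\tfrac1m\sum_j\mathcal I_jS_ju_\infty$$
lies in $W^\perp$ and has norm at most $\sqrt{\Phi_0/m}+\sqrt q\le\frac54\sqrt q$. Therefore
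$$|\mathcal L(\bar v)|=\tfrac1m|\langle\mathcal I_ic,\bar v\rangle|\le\sqrt{\Phi_0/m}\,\|\bar v\|\le q/2.$$
Also $\|\chi\|^2\le\|F_\infty\|_m^2\le\Lambda$. For both choices of $\chi$ we conclude that
$$\mathcal L(\chi)\ge q/2,\qquad\|\chi\|^2\le3\min\{q,\Lambda\}.$$

**Part 3: passing to $L^2$.** Put $a=q/\Phi_0$, so that $a\ge\varrho/4$ by (8). By (H2),
$$\mathcal L(\chi)\le\frac{NC_1wh^{-2\nu}}m\|\chi\|_\infty\le NC_1\Phi_0\|\chi\|_\infty.$$
Hence $\|\chi\|_\infty\gtrsim a$.

If $\Phi_0\le\Lambda$, then $q=a\varrho\Lambda\le4a^2\Lambda$. Otherwise $a\ge\frac14$, so $\Lambda\le16a^2\Lambda$. In both cases $\|\chi\|\lesssim a\ell^{-\nu}$.

Lemma A.3(a) now gives $\|\chi\|_\rho\gtrsim a\ell^{\nu s/(1-s)}=a\ell^{d/2}$. Finally, $a\ge\varrho/4$ and
$$\Phi_0/\Lambda\gtrsim\frac wn(\ell/h)^{2\nu}\ge\frac{wD'}{nb}.\qquad∎$$

### B.4 Conclusion

A $w$-heavy party satisfies
$$w\le h^{2\nu}/k^\perp(x_i,x_i)\le(\Gamma_i)_{11}\le\omega_{x_i}\le C_1w.$$
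So the levels $w=w_0(2C_1)^j$, $j\ge0$, select disjoint sets of parties. The label vectors of Lemma B.2 for different parties are orthogonal and have squared length at most $N$. Their squared influences therefore sum to at most $N\|\mathcal S\|_{HS}^2$.

Keep the levels up to $w_0w_*$, where $w_*=\max\{1,\min\{n^{1/\tau},nb/D'\}\}$. On these levels $wD'/(nb)\lesssim1$. Take $f^*=0$ and combine Lemmas B.1 and B.2 with (5). Either risk $\mathcal R$ satisfies
$$\mathcal R^2\gtrsim\sum_wnw^{-\tau}\frac{D'w^2}{n^2b^2}=\frac{D'}{nb^2}\sum_ww^{2-\tau}.\tag{9}$$

For $\tau>1$ we have $D'\gtrsim D_*$, and we must show $\mathcal R^2\gtrsim D_*/n_{\rm eff}=n_{\rm eff}^{-2r/(2r+s)}$. Note that $D_*\le n_{\rm eff}^{1/2}$, because $s<2r$.

- **$\tau>2$.** The first level in (9) gives $D'/n\gtrsim D_*/n$.
- **$\tau=2$.** If $D'\le n^{3/4}$, there are $\gtrsim\log n$ levels, and (9) gives $D'/n_{\rm eff}$. Otherwise the first level gives $n^{-1/4}\ge D_*/n_{\rm eff}$.
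- **$1<\tau<2$.** The top level gives $\min\{D'/n_{\rm eff},(D'/n)^{\tau-1}\}$, which increases with $D'$. At $D'=D_*$ it equals $D_*/n_{\rm eff}$, since $D_*\le n^{1-1/\tau}$.

For $\tau=1$ we have $D'\gtrsim\log n$, and the top level gives
$$\mathcal R^2\gtrsim\min\{D'/\log^2n,\ 1/\log n\}\gtrsim1/\log n\ge(\log n)^{-2r/s}.$$
This proves Theorem 4.1. ∎

## C Limitations and Future Works

**Scope.** The theorem in [1] allows general kernels and any number of parties. Our results require Sobolev kernels, bounded densities and equal local sample sizes. Corollary 3.6 also requires many parties, and its public set can be larger than the private one. The optimal $n_0$ depends on $r$, as does the stopping time in [1]. Our upper bounds concern the limit of the algorithm, so they give no count of communication rounds. The local risk is averaged over the parties.

**Cases left open.** Theorem 4.1 excludes $\nu=1$, and we do not treat $d=1$ with $\nu>\frac12$. At $\tau=1$ we prove only a lower bound. The two bounds on $\mathcal R_{\rm loc}$ for $\tau>2$ differ by a logarithm in one term. Whether early stopping restores the minimax rate for $\tau\le2$ without resets remains open.
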